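# Trichotomy Results on the Complexity of Counting Answer Sets in Equilibrium Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a Schaefer-style classification for the problem of counting answer sets (equilibrium models) of propositional theories. A class of theories is specified by a finite set $\Gamma$ of arbitrary propositional formulas, from which theories are built by substituting atoms for atoms. For every such $\Gamma$, the counting problem is in FP, is equivalent to SAT, or is equivalent to #SAT, under polynomial-time Turing reductions. Explicit closure conditions on models and unfounded sets determine which case occurs. We do not assume that $\Gamma$ provides facts, constraints or choice rules. We derive a similar trichotomy for counting with positive rational weights on atoms. As special cases, we classify the counting of minimal models over every finite set of Boolean relations, and of supported models over every finite set of disjunctive program templates.

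## 1 Introduction

Counting the answer sets of a propositional disjunctive program is complete for the class #·coNP (Durand et al. 2005; Fichte et al. 2016). For Horn programs the same task takes polynomial time. One would like to know what lies between these extremes.

For classical logic, such questions have definitive answers. Given any finite set of Boolean relations, Schaefer (1978) determined the complexity of satisfying conjunctions of these relations, and Creignou and Hermann (1996) determined the complexity of counting their models. For disjunctive programs, Truszczyński (2011) classified the main decision problems for all classes defined by the arities of rules. He used arities because nonmonotonicity seemed to stand in the way of Schaefer's approach. He closed by asking whether a classification in terms of relations is nevertheless possible, and suggested equilibrium logic as its setting.

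In this paper we give such a classification for counting. We fix a finite set $\Gamma$ of arbitrary formulas, called *templates*, and consider theories that consist of their instances. We show that counting their answer sets is in FP, is NP-equivalent, or is #P-equivalent under polynomial-time Turing reductions, and we characterize each case (Theorem 2). The middle case has no classical counterpart. Nor do some of the tractable cases. In one of them, a theory can have exponentially many answer sets that do not form an affine space, and they are counted by a product formula over minimal unfounded sets. We extend the result to weighted counting (Theorem 3), and to minimal and supported models (Theorems 4 and 5).

Nonmonotonicity matters most when one tries to fix the value of an atom, because gluing two theories along an atom may create answer sets. We show that the number of answer sets is a signed sum of three quantities, each of which is multiplicative under gluing. These quantities can be separated, except in two cases that are tractable anyway (Lemma 3).

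The closest earlier work is that of Bannach, Fichte, Groven, and Hecher (2026), who give an almost complete counting counterpart of Truszczyński's hierarchy, and that of Durand and Hermann (2008), who study the counting of minimal models of Horn, dual Horn, bijunctive and affine formulas. These papers concern particular syntactic classes, whereas we treat every finite set of templates. Kirousis and Kolaitis (2003) classified the problem of checking the minimality of a model, and our notion of a checkable set of templates is modeled on their tractable cases. Several of our lower bounds use the dichotomy of Dyer, Goldberg, and Jerrum (2009).

All our results concern exact counting for finite propositional theories without strong negation. We do not classify the problem of the existence of an answer set.

## 2 Preliminaries

*Formulas* are built from atoms and $\bot$ by means of $\wedge$, $\vee$ and $\to$. We write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$. A *theory* is a finite set of formulas. A program rule is read as an implication from its body to its head, with *not* read as $\neg$. The *reduct* $P^M$ of a theory $P$ results from replacing with $\bot$ every maximal subformula that the set of atoms $M$ does not satisfy. The set $M$ is an *answer set* of $P$ if it is a minimal model of $P^M$. Answer sets coincide with the equilibrium models of Pearce (1997) and, for disjunctive programs, with the usual answer sets (Ferraris 2005). We write $Z(P)$ for their number.

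We consider each theory over a finite set $V$ of atoms that includes all atoms occurring in it. The answer sets do not depend on $V$. Let $\mathit{Mod}(P)$ be the family of classical models $M\subseteq V$ of $P$. For $M\in\mathit{Mod}(P)$ we define

$$\mathit{Unf}(P,M)=\{U\subseteq M \mid M\setminus U\models P^M\},\qquad \mathit{Unf}(P)=\bigcup_{M\in \mathit{Mod}(P)}\mathit{Unf}(P,M).$$

The members of $\mathit{Unf}(P,M)$ are *unfounded at* $M$ (cf. Leone et al. 1997). The empty set is always unfounded, and a model is an answer set exactly when no other set is unfounded at it.

A *template* is any formula, for instance the conjunction of the rules of a program. We call its atoms *variables*. An *instance* $\varphi\sigma$ results from a map $\sigma$, not necessarily injective, from variables to atoms. In an instance *with constants*, $\sigma$ may also take the values $\bot$ and $\top$. Given $\sigma$, we write

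$$M^+=\sigma^{-1}(M\cup\{\top\}),\qquad U^-=\sigma^{-1}(U).$$

The following properties are immediate from the definition of the reduct, the second by induction on $\varphi$. We use them throughout.

- **U1.** If $M$ is a model of $P\cup Q$, then $\mathit{Unf}(P\cup Q,M)=\mathit{Unf}(P,M)\cap\mathit{Unf}(Q,M)$.
- **U2.** $M\models\varphi\sigma$ if and only if $M^+\in\mathit{Mod}(\varphi)$. In that case, a set $U\subseteq M$ is in $\mathit{Unf}(\varphi\sigma,M)$ if and only if $U^-\in\mathit{Unf}(\varphi,M^+)$.

From now on, $\Gamma$ is a finite set of templates. A *$\Gamma$-theory* is a theory consisting of instances of members of $\Gamma$. The problem $\#\mathrm{AS}(\Gamma)$ is to compute $Z(P)$ for a given $\Gamma$-theory $P$. The problem $\#\mathrm{AS}_c(\Gamma)$ also allows instances with constants.

All reductions are polynomial-time Turing reductions. A problem is *NP-equivalent* if it is interreducible with SAT, and *#P-equivalent* if it is interreducible with #SAT. These two degrees and FP are distinct unless the polynomial hierarchy collapses (Toda 1991).

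We write $\oplus$ for symmetric difference. A family of sets is *affine* if it contains $M_1\oplus M_2\oplus M_3$ whenever it contains $M_1,M_2,M_3$. We need the following known facts.

- **K1.** A family of subsets of a finite set that is closed under $\cap$, is closed under $\cup$, or is affine is defined by a Horn formula, a dual Horn formula, or a linear system over GF(2), respectively. Satisfiability is in P for each of these classes. Positive 1-in-3 SAT is NP-complete (Schaefer 1978).
- **K2.** It is #P-hard to count the independent sets of a graph, its minimal vertex covers (Valiant 1979), and its acyclic sets of edges (Jaeger et al. 1990).
- **K3.** Every function that counts polynomially bounded witnesses of a coNP predicate reduces to #SAT (Toda and Watanabe 1992). In particular, $Z$ does.

Let $\mathcal F$ be a finite set of functions of Boolean arguments with non-negative rational values. The problem $\#\mathrm{CSP}(\mathcal F)$ is to sum, over all Boolean assignments, a given product of functions from $\mathcal F$ applied to tuples of variables. A function is of *product type* if it is a product of unary functions and indicator functions of binary equalities and disequalities. It is *pure affine* if it is a positive multiple of the indicator function of an affine relation.

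**Theorem 1** (Dyer et al. 2009). *If some member of $\mathcal F$ is not of product type and some member is not pure affine, then $\#\mathrm{CSP}(\mathcal F)$ is #P-hard.*

A function of either kind has affine support, and agrees on its support with a product of unary functions. This gives the following consequence.

- **K4.** $\#\mathrm{CSP}(\{f\})$ is #P-hard if the support of $f$ is not affine. It is also #P-hard if there are assignments $p_0,p_1$ to some of the arguments, and $q_0,q_1$ to the others, such that the matrix $(f(p_i,q_j))_{i,j}$ is nonsingular and has at most one zero entry.

Indeed, if an affine support contains three of the points $(p_i,q_j)$, it contains the fourth. A product of unary functions then gives a singular matrix.

## 3 Classes of Templates

Our classification uses the following properties. A theory $P$, and in particular a template, is

1. *inert* if $M\in\mathit{Unf}(P,M)$ for every model $M$;
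2. *deterministic* if $M\setminus N\in\mathit{Unf}(P,M)$ for all models $M$ and $N$;
3. *linear* if $\mathit{Mod}(P)$ is affine and $\mathit{Unf}(P,M)=\{U\in\mathit{Unf}(P)\mid U\subseteq M\}$ for every model $M$;
4. *$\diamond$-closed*, where $\diamond\in\{\cup,\cap,\oplus\}$, if every family $\mathit{Unf}(P,M)$ is closed under $\diamond$.

A theory $P$ is *of type* $L_\cap$, $L_\setminus$ or $L_\cup$ if it is linear and the respective condition below holds for all $U\in\mathit{Unf}(P)$ and $N\in\mathit{Mod}(P)$:

$$L_\cap:\ U\cap N\in\mathit{Unf}(P),\qquad L_\setminus:\ U\setminus N\in\mathit{Unf}(P),\qquad L_\cup:\ U\cup N\in\mathit{Mod}(P).$$

The set $\Gamma$ has one of these properties if all its members have it. We call $\Gamma$ *checkable* if it is $\cup$-closed, $\cap$-closed or $\oplus$-closed. All these conditions can be tested in time polynomial in the size of the tables of models and unfounded sets of the templates.

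Normal rules are $\cup$-closed. Rules with at most one positive body atom, which form the dual-normal programs (Truszczyński 2011; Fichte et al. 2015), are $\cap$-closed. Horn rules and constraints are deterministic. Facts, parity constraints, equivalences $x\leftrightarrow y$ and the *choice* formula $x\vee\neg x$ are of both types $L_\cap$ and $L_\setminus$. These two types differ: $\neg\neg z\wedge(z\to x\vee\neg x)$ is of the first only, and $\neg\neg z\wedge(x\vee\neg x\to z)$ is of the second only.

**Lemma 1.** *If $\Gamma$ is inert, so is every $\Gamma$-theory. If $\Gamma$ is deterministic, linear, $\diamond$-closed, or of one of the three types, then so is every $\Gamma$-theory with constants.*

Proof: By U1 and U2, each required membership can be checked one instance at a time. Without constants we have $M^+=M^-$, which gives the first claim. For the second, $U\subseteq N$ implies $U^-\subseteq N^+$, and we have

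$$(M\setminus N)^-=M^+\setminus N^+,\qquad (U\diamond W)^-=U^-\diamond W^-,$$
$$(M_1\oplus M_2\oplus M_3)^+=M_1^+\oplus M_2^+\oplus M_3^+,$$
$$(U\cap N)^-=U^-\cap N^+,\qquad (U\setminus N)^-=U^-\setminus N^+,\qquad (U\cup N)^+=U^-\cup N^+ .$$

These identities turn each condition on the theory into the same condition on the templates. □

**Lemma 2.**
1. *If $P$ is deterministic, every answer set of $P$ is included in every model of $P$.*
2. *If $P$ is deterministic and $M\setminus U$ is a model whenever $U\in\mathit{Unf}(P,M)$, then $P$ is $\cup$-closed.*
3. *If $P$ is of type $L_\cup$, $U\in\mathit{Unf}(P)$, and $N,N'$ are models, then $(N\cap U)\cup(N'\setminus U)$ is a model.*

Proof: (1) If $M$ is an answer set and $N$ is a model, then $M\setminus N$ is unfounded at $M$ and so is empty.

(2) Let $U,W\in\mathit{Unf}(P,M)$. Then $M_1=M\setminus U$ and $M_2=M\setminus W$ are models. The set $M_1\setminus M_2$ is unfounded at $M_1$, so $M_1\cap M_2$ is a model. Hence $M\setminus(M_1\cap M_2)=U\cup W$ is unfounded at $M$.

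(3) The set in question equals $(U\cup N)\oplus(U\cup N')\oplus N$. □

## 4 Theories with Constants and Choices

In this section we show when constants and choice formulas can be used in hardness proofs. For classical counting, constants are always available by the pinning lemmas of Bulatov and Dalmau (2007) and Dyer et al. (2009). Our counterpart uses the elimination step from Dedekind's proof of the linear independence of characters.

Both lemmas below use the following construction. Suppose that $\varphi$ has models $M,N$ with $M\setminus N\notin\mathit{Unf}(\varphi,M)$. Let $d$ be $\bot$ or an atom different from $x$ and $y$. Let $G_d(x,y)$ be the instance of $\varphi$ that maps $M\setminus N$ to $x$, $N\setminus M$ to $y$, $M\cap N$ to $\top$, and all other variables to $d$. We set

$$Q_d(x,y)=\{G_d(x,y),\,G_d(y,x)\}.$$

This theory is symmetric in $x$ and $y$. By U2, both $\{x\}$ and $\{y\}$ are among its answer sets.

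**Lemma 3.** *Suppose that $\Gamma$ is not inert, and is not both deterministic and $\cup$-closed. Then $\#\mathrm{AS}_c(\Gamma)$ reduces to $\#\mathrm{AS}(\Gamma)$.*

Proof: We fix an atom $a$, include it in $V$, and set

$$\alpha(P)=Z(P[a/\bot]),\qquad \beta(P)=Z(P[a/\top]).$$

By U2, $\alpha(P)$ counts the answer sets of $P$ that omit $a$. Likewise, $\beta(P)$ counts the models of $P$ that contain $a$ and at which no nonempty unfounded set omits $a$. Let $\gamma(P)$ count those of the latter models at which some unfounded set contains $a$. Then

$$Z(P)=\alpha(P)+\beta(P)-\gamma(P).\tag{1}$$

Let $P*K$ be the union of $P$ and a copy of $K$ whose atoms other than $a$ are renamed apart from $P$. A model of $P*K$ is a pair of models that agree on $a$, and an unfounded set is a pair of unfounded sets that agree on $a$. Thus a nonempty unfounded set omitting $a$ exists exactly when one exists in at least one part. An unfounded set containing $a$ exists exactly when one exists in both parts. It follows that $\chi(P*K)=\chi(P)\chi(K)$ for each $\chi\in\{\alpha,\beta,\gamma\}$.

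Let $\mathcal C$ be a class of theories closed under $*$. Let $\delta$ be one of $\alpha,\beta$, and let $\delta'$ be the other. We claim that if $\delta(K)\ne\gamma(K)$ for some $K\in\mathcal C$, then computing $\delta$ on $\mathcal C$ reduces to computing $Z$ on $\mathcal C$. Indeed, two queries give

$$F(P):=Z(P*K)-\gamma(K)Z(P)=(\delta(K)-\gamma(K))\,\delta(P)+(\delta'(K)-\gamma(K))\,\delta'(P).$$

If $\delta=\delta'$ on $\mathcal C$, this is a fixed nonzero multiple of $\delta(P)$. Otherwise we fix $K'\in\mathcal C$ with $\delta(K')\neq\delta'(K')$ and compute

$$F(P*K')-\delta'(K')F(P)=(\delta(K)-\gamma(K))(\delta(K')-\delta'(K'))\,\delta(P).$$

This proves the claim.

First, let $\mathcal C$ be the class of $\Gamma$-theories. As $\Gamma$ is not inert, some $\varphi\in\Gamma$ has a model $M\notin\mathit{Unf}(\varphi,M)$. Let $K$ be the instance that maps $M$ to $a$ and all other variables to a second atom. Then $\{a\}$ is an answer set of $K$, so $\beta(K)>\gamma(K)$. By the claim we can compute $\beta$. That is, we can compute $Z$ on the class $\mathcal C_\top$ of $\Gamma$-theories in which the constant $\top$ is allowed.

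Next, we apply the claim to $\mathcal C_\top$. If $\alpha\ne\gamma$ on $\mathcal C_\top$, we can compute $\alpha$ on $\mathcal C_\top$, and that solves $\#\mathrm{AS}_c(\Gamma)$.

It remains to exclude the possibility that $\alpha=\gamma$ on $\mathcal C_\top$. In that case (1) gives $Z(P)=Z(P[a/\top])$ for every $P\in\mathcal C_\top$ and, by renaming, for every atom $a$. Substituting $\top$ for all atoms in turn, we get $Z(P)\le1$. Hence $\Gamma$ is deterministic, since otherwise $Q_d(x,y)$, with $d$ an atom, would be a member of $\mathcal C_\top$ with two answer sets.

Now let $\varphi\in\Gamma$ and $U\in\mathit{Unf}(\varphi,M)$. Let $P$ be the instance that maps $U$ to $x$, $M\setminus U$ to $\top$, and all other variables to an atom $d$. The empty set is an answer set of $P[x/\top]$, so $P$ has an answer set too. By Lemma 2(1), this answer set is included in the model $\{x\}$. It is not $\{x\}$, because $U$ is unfounded. So it is empty, which means that $M\setminus U\in\mathit{Mod}(\varphi)$. By Lemma 2(2), $\Gamma$ is $\cup$-closed, contrary to the assumption. □

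The formula $a\vee\neg a$ excludes no models. Its only effect is that no unfounded set contains $a$.

**Lemma 4.** *If $\Gamma$ is not deterministic, then $\#\mathrm{AS}_c(\Gamma)$ is #P-hard, or $\#\mathrm{AS}_c(\Gamma\cup\{x\vee\neg x\})$ reduces to $\#\mathrm{AS}_c(\Gamma)$.*

Proof: Let $Q=Q_\bot$, considered over $\{x,y\}$. If $\emptyset$ is a model of $Q(x,y)$, then $Q(x,\bot)$ has the same models and unfounded sets as $x\vee\neg x$. If $\{x,y\}$ is a model and $\{x\}$ is not unfounded at it, the same holds for $Q(x,\top)$.

If neither $\emptyset$ nor $\{x,y\}$ is a model, we replace each formula $a\vee\neg a$ with $Q(a,a')$, where $a'$ is fresh. Every model extends uniquely to the fresh atoms. No unfounded set contains $a$ or $a'$, so the unfounded sets stay the same, and so does the number of answer sets.

In the remaining case the models of $Q(x,y)$ are $\{x\}$, $\{y\}$ and $\{x,y\}$, and both singletons are unfounded at $\{x,y\}$. Given a graph, we take the union of the theories $Q(u,v)$ over its edges $uv$. Its models are the vertex covers. In a cover $M$, a vertex with a neighbor outside $M$ belongs to no unfounded set. A vertex of $M$ with all neighbors in $M$ forms an unfounded singleton. Thus the answer sets are the minimal vertex covers, and K2 applies. □

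## 5 The Complexity of Counting Answer Sets

We begin with the upper bounds.

**Lemma 5.** *If $\Gamma$ is deterministic, of type $L_\cap$, or of type $L_\setminus$, then $\#\mathrm{AS}(\Gamma)$ reduces to SAT. If, in addition, $\Gamma$ is checkable, then $\#\mathrm{AS}(\Gamma)$ is in FP.*

Proof: Let $P$ be a $\Gamma$-theory. We use the following *test*: given a model $M$ and a set $E\subseteq M$, is some nonempty subset of $E$ unfounded at $M$? The test is in NP. If $\Gamma$ is checkable, then by U1, U2 and K1 we can write down a Horn formula, a dual Horn formula or a linear system that defines $\mathit{Unf}(P,M)$. For each $a\in E$ we ask for a solution that contains $a$ and avoids $M\setminus E$. So in that case the test is in P.

*The deterministic case.* By Lemma 2(1), the only possible answer set is the intersection of all models. With a SAT oracle we can compute this set, check that it is a model, and apply the test.

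If $\Gamma$ is checkable, the satisfiability of $P$ may still be NP-hard, so we use a relaxation. According to whether $\Gamma$ is $\diamond$-closed for $\diamond=\cup$, $\cap$ or $\oplus$, let $g$ be binary intersection, binary union or ternary symmetric difference. In each case

$$M\setminus g(N_1,\dots,N_k)=(M\setminus N_1)\diamond\cdots\diamond(M\setminus N_k).$$

Let $R_\varphi$ be the closure of $\mathit{Mod}(\varphi)$ under $g$. By this identity, $M\setminus N\in\mathit{Unf}(\varphi,M)$ for all $M\in\mathit{Mod}(\varphi)$ and $N\in R_\varphi$.

Call $N$ a *relaxed model* of $P$ if $N^+\in R_\varphi$ for each $\varphi\sigma\in P$. Every model is a relaxed model. If $M$ is an answer set and $N$ is a relaxed model, then $M\setminus N$ is unfounded at $M$, so $M\subseteq N$. Thus the only possible answer set is the intersection of all relaxed models. By K1 we can compute it, or find that there are no relaxed models, in polynomial time. We then check it as before.

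*The types $L_\cap$ and $L_\setminus$.* The models of $P$ are the solutions of a linear system, which we may assume to be consistent. Call two atoms equivalent if they have the same value in every model. The equivalence classes can be found by Gaussian elimination, and each model is a union of classes.

Let $C$ be a minimal nonempty member of $\mathit{Unf}(P)$. For every model $N$, the set $C\cap N$ (for $L_\cap$) or $C\setminus N$ (for $L_\setminus$) belongs to $\mathit{Unf}(P)$, and so equals $\emptyset$ or $C$. Hence $C$ lies within one class.

Call a class *blocked* if it includes a nonempty member of $\mathit{Unf}(P)$. By linearity, a model is an answer set exactly when it includes no blocked class. A class $E$ that is included in no model is not blocked. For any other class $E$, we pick a model $M\supseteq E$, and the test tells us whether $E$ is blocked. Finally, we add the equations $a=0$ for the atoms of blocked classes and count the solutions. □

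**Lemma 6.** *If $\Gamma$ is inert, or is $\cap$-closed and of type $L_\cup$, then $\#\mathrm{AS}(\Gamma)$ is in FP.*

Proof: Let $P$ be a $\Gamma$-theory. If $\Gamma$ is inert, then $Z(P)$ is 1 when $\emptyset\models P$, and 0 otherwise.

In the second case we may assume that $P$ has a model $N$, as this can be decided by Gaussian elimination. We claim that

$$\mathit{Unf}(P)=\{U\subseteq V\mid U^-\in\mathit{Unf}(\varphi)\text{ for every }\varphi\sigma\in P\}.\tag{2}$$

The inclusion from left to right follows from U2. If $U$ belongs to the right side, then $U\cup N$ is a model by $L_\cup$, and $U$ is unfounded at it by linearity.

Each family $\mathit{Unf}(\varphi)$ is closed under intersection. Indeed, if $U\in\mathit{Unf}(\varphi)$ and $W\in\mathit{Unf}(\varphi,M)$, then both sets are unfounded at the model $U\cup M$. So (2) gives a Horn formula that defines $\mathit{Unf}(P)$. For each atom we compute the least member of $\mathit{Unf}(P)$ that contains it, if there is one. The minimal sets among these, say $C_1,\dots,C_r$, are the minimal nonempty members of $\mathit{Unf}(P)$. They are pairwise disjoint, by closure under intersection. A model is an answer set exactly when it includes no $C_i$.

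By repeated use of Lemma 2(3), $\mathit{Mod}(P)$ is the direct product of its projections on $C_1,\dots,C_r$ and on the set of remaining atoms. Hence the events $C_i\subseteq M$ are independent for a uniformly random model $M$. Let $m$ be the number of models, and $m_i$ the number of models that include $C_i$. Then

$$Z(P)=m\prod_{i=1}^r\Bigl(1-\frac{m_i}{m}\Bigr).\tag{3}$$

All these numbers can be computed by Gaussian elimination. □

We turn to the lower bounds. The next construction is a version of the indicator problem of Jeavons, Cohen, and Gyssens (1997).

**Lemma 7.** *Suppose that $\Gamma$ is not $\cap$-closed. Then it is not both $\cup$-closed and $\oplus$-closed. Moreover, there is a $\Gamma$-theory with constants $J(x,y,z)$ over $\{x,y,z\}$ that has $\{x,y,z\}$ as a model, and whose unfounded sets at that model are exactly:*

- *$\emptyset$, $\{x,z\}$ and $\{y,z\}$;*
- *$\{x,y,z\}$, if $\Gamma$ is $\cup$-closed;*
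- *$\{x,y\}$, if $\Gamma$ is $\oplus$-closed.*

Proof: The first claim follows from $U\cap W=(U\cup W)\oplus(U\oplus W)$.

For all $\varphi\in\Gamma$, $M\in\mathit{Mod}(\varphi)$ and $U,W\in\mathit{Unf}(\varphi,M)$, we put in $J$ the instance that maps $U\setminus W$ to $x$, $W\setminus U$ to $y$, $U\cap W$ to $z$, the rest of $M$ to $\top$, and all other variables to $\bot$. Then $\{x,y,z\}^+=M$. The preimages of $\{x,z\}$, $\{y,z\}$, $\{x,y,z\}$ and $\{x,y\}$ are $U$, $W$, $U\cup W$ and $U\oplus W$. This settles the status of these four sets.

The preimages of $\{z\}$, $\{x\}$ and $\{y\}$ are $U\cap W$, $U\setminus W$ and $W\setminus U$. If a singleton were unfounded, all families $\mathit{Unf}(\varphi,M)$ would be closed under intersection, or all would be closed under difference. Since $U\cap W=U\setminus(U\setminus W)$, both are impossible. □

**Lemma 8.** *If $\Gamma$ is deterministic or linear, and is not checkable, then $\#\mathrm{AS}_c(\Gamma)$ is NP-hard.*

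Proof: Here the unfounded sets of $J$ at $\{x,y,z\}$ are the 0–1 solutions of the integer equation $x+y=z$. Let $\psi$ be a nonempty instance of positive 1-in-3 SAT. We take a fresh atom $r$ and, for each clause $C=(u,v,w)$, a fresh atom $s_C$. Let $P$ be the union of all theories $J(u,v,s_C)\cup J(s_C,w,r)$.

The set $V$ of all these atoms is a model of $P$. The sets unfounded at $V$ correspond to the 0–1 solutions of the equations $u+v+w=r$, one for each clause. So a nonempty one exists exactly when $\psi$ is satisfiable.

If $\Gamma$ is linear, then $\mathit{Unf}(P)=\mathit{Unf}(P,V)$. Hence $\psi$ is unsatisfiable exactly when $Z(P)=|\mathit{Mod}(P)|$. The latter number can be computed in polynomial time.

If $\Gamma$ is deterministic, Lemma 2(2) gives $\varphi\in\Gamma$ and $U\in\mathit{Unf}(\varphi,M)$ such that $M\setminus U$ is not a model. Consider the instance that maps $U$ to $a$, $M\setminus U$ to $\top$, and all other variables to $\bot$. It forces $a$ to be true and places no restriction on unfounded sets. We add it to $P$ for every $a\in V$. The only model of the resulting theory is $V$, and it is an answer set exactly when $\psi$ is unsatisfiable. □

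The last two lemmas use one more kind of instance. Let $M,N\in\mathit{Mod}(\varphi)$ and $U\in\mathit{Unf}(\varphi,M)$. The *comparison instance* $F(x,y,b,c)$ of $(\varphi,M,N,U)$ maps $U\cap N$ to $x$ and $U\setminus N$ to $y$. It maps a variable outside $U$ to $\top$, $b$, $c$ or $\bot$ according to whether it lies in $M\cap N$, in $M\setminus N$, in $N\setminus M$, or in neither model. We identify $0,1$ with $\bot,\top$, and consider the values $p_0=(\top,\bot)$ and $p_1=(\bot,\top)$ for $(b,c)$. Then:

$$\begin{aligned}
&\{x\}^-=U\cap N,\quad \{y\}^-=U\setminus N,\quad \{x,y\}^-=U;\\
&\text{under }p_0:\quad \{x,y\}^+=M,\quad \{x\}^+=(N\cap U)\cup(M\setminus U);\\
&\text{under }p_1:\quad \{x,y\}^+=U\cup N,\quad \{x\}^+=N.
\end{aligned}\tag{4}$$

**Lemma 9.** *If $\Gamma$ is of none of the types $L_\cap$, $L_\setminus$, $L_\cup$, then $\#\mathrm{AS}_c(\Gamma\cup\{x\vee\neg x\})$ is #P-hard.*

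Proof: Let $K$ be a $\Gamma$-theory with constants and with a distinguished tuple $\bar b$ of atoms. We define $f_K(p)=Z(K[\bar b/p])$ for tuples $p$ of constants. Then $\#\mathrm{CSP}(\{f_K\})$ reduces to our problem. To see this, take the formula $a\vee\neg a$ for each variable $a$ of the input. For each factor $f_K(\bar a)$, take a copy of $K[\bar b/\bar a]$ whose other atoms are fresh. No unfounded set contains a variable $a$, so we may count answer sets by summing over all substitutions of constants for the variables. After such a substitution the copies share no atoms, and the count is the required product.

It thus suffices to find $K$ such that K4 applies to $f_K$.

*Case 1: some $\mathit{Mod}(\varphi)$ is not affine.* We take $K=\{\varphi\}$ with all variables distinguished. The support of $f_K$ is $\mathit{Mod}(\varphi)$.

*Case 2: all families $\mathit{Mod}(\varphi)$ are affine, but $\Gamma$ is not linear.* Then some $\varphi$ has models $M,N$ and a set $U\subseteq M\cap N$ that is unfounded at $M$ but not at $N$. The atom $y$ does not occur in the comparison instance, which we write as $F(x,b,c)$. Let $K=\{F(x,b,c),F(x,b',c')\}$, with $b,c,b',c'$ distinguished.

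Under $(p_i,p_j)$ the set $\{x\}$ is a model, and it is an answer set unless $i=j=0$. Since $N\setminus U=(M\setminus U)\oplus M\oplus N$, either both or neither of $M\setminus U$ and $N\setminus U$ are models of $\varphi$. So $\emptyset$ is an answer set for all four pairs or for none. Hence, for some $e\in\{0,1\}$,

$$\bigl(f_K(p_i,p_j)\bigr)_{i,j}=\begin{pmatrix}e&e+1\\ e+1&e+1\end{pmatrix},$$

and K4 applies.

*Case 3: $\Gamma$ is linear.* For each of the three types we choose $\varphi$, $U\in\mathit{Unf}(\varphi,M)$ and $N$ that violate its condition. Let $E(x,y,b,c)$ consist of the three comparison instances. By (4) we have the following.

- Neither $\{x\}$ nor $\{y\}$ is unfounded at any model of $E(x,y,p_i)$, for $i=0,1$.
- Under $p_0$, the set $\{x,y\}$ is a model and is unfounded at itself.
- Under $p_1$, the set $\{x\}$ is a model and $\{x,y\}$ is not.

Let $K=E(x,y,b,c)\cup E(x,y',b',c')$, with $b,c,b',c'$ distinguished. Under each pair $(p_i,p_j)$ there is a model over $\{x,y,y'\}$. The four families of models are therefore nonempty fibers of a projection of the affine family $\mathit{Mod}(K)$, and so they have the same size $m\geq1$.

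The only possible nonempty unfounded set is $\{x,y,y'\}$. It is a model only when $i=j=0$, and then it is unfounded at itself. Hence

$$\bigl(f_K(p_i,p_j)\bigr)_{i,j}=\begin{pmatrix}m-1&m\\ m&m\end{pmatrix},$$

and K4 applies again. □

In the last case, hardness comes from unfounded sets that extend across the theory.

**Lemma 10.** *If $\Gamma$ is of type $L_\cup$, is of neither type $L_\cap$ nor type $L_\setminus$, and is not $\cap$-closed, then $\#\mathrm{AS}_c(\Gamma)$ is #P-hard.*

Proof: We take comparison instances for a violation of $L_\cap$ and for a violation of $L_\setminus$, and substitute $p_0$ for $(b,c)$. Let $E(x,y)$ be the resulting theory. By (4), $\{x,y\}$ is a model, and its unfounded sets are $\emptyset$ and $\{x,y\}$. By (4) and Lemma 2(3), $\{x\}$ is a model too. As $\mathit{Mod}(E)$ is affine, $E$ is classically equivalent to $x$ or to $\top$.

Let $J$ be as in Lemma 7. We apply Lemma 2(3) to its unfounded sets $\{x,z\}$ and $\{y,z\}$. It shows that $\mathit{Mod}(J)$ is the product of its three one-atom projections. Since $\{x,y,z\}$ is a model, $J$ is classically equivalent to a possibly empty conjunction of atoms.

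Let $P$ be a union of copies of $J$ over a set $V$, where $\top$ may be used as an argument. Then $V$ is a model. Let $\mathcal U=\mathit{Unf}(P,V)\setminus\{\emptyset\}$ and $Y\subseteq V$. We first show that an oracle for $\#\mathrm{AS}_c(\Gamma)$ allows us to compute

$$n(P,Y)=\bigl|\{S\subseteq Y\mid U\cap Y\not\subseteq S\text{ for every }U\in\mathcal U\}\bigr|.$$

Pick the atoms of $Y$ with probability $s$ and the other atoms of $V$ with probability $t$, all independently. Let $h(s,t)$ be the probability that the resulting set includes no member of $\mathcal U$. Then $h$ is a polynomial of degree at most $|V|$ in each variable, and $n(P,Y)=2^{|Y|}h(1/2,1)$.

For each $a\in V$ we add to $P$ some number $k_a\geq1$ of theories $E(a,y_{a,i})$, where the atoms $y_{a,i}$ are fresh. Let $P'$ be the result. Classically, $P'$ only forces some known atoms of $V$ to be true. By linearity and U1, the nonempty members of $\mathit{Unf}(P')$ are the sets $U\cup\{y_{a,i}\mid a\in U,\ 1\le i\le k_a\}$ with $U\in\mathcal U$.

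Call $a$ *active* in a model if $a$ and all atoms $y_{a,i}$ are true. A model of $P'$ is an answer set exactly when its set of active atoms includes no member of $\mathcal U$. In a uniformly random model the atoms are active independently, with probability $2^{-k_a}$ if $a$ is forced and $2^{-k_a-1}$ if it is not. Hence, by choosing the numbers $k_a$, we obtain $h(s,t)=Z(P')/|\mathit{Mod}(P')|$ for any $s,t\in\{2^{-2},\dots,2^{-|V|-2}\}$. Polynomial interpolation now yields $h$, and so $n(P,Y)$.

Consider a graph without loops or isolated vertices. We take an atom for each edge. For each vertex $v$, with incident edges $e_1,\dots,e_d$, we take atoms $v_1,\dots,v_d$ and set $v_0=\top$. We call $v_d$ the *last atom* of $v$. Let $P$ be the union of all theories $J(v_{i-1},e_i,v_i)$.

Suppose that $\Gamma$ is not $\oplus$-closed. By Lemma 7, a member of $\mathcal U$ contains $v_i$ exactly when it contains $v_{i-1}$ or $e_i$. So every member of $\mathcal U$ contains an edge, and with it the last atoms of both its ends. Conversely, every edge belongs to a member of $\mathcal U$ that contains no other edge and no other last atoms. If $Y$ is the set of last atoms, then $n(P,Y)$ is the number of independent sets of the graph.

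Suppose that $\Gamma$ is $\oplus$-closed. By Lemma 7, the unfounded sets of $J$ at $\{x,y,z\}$ are the subsets of even size. We replace all last atoms with $\top$, and let $Y$ be the set of edges. The sets $U\cap Y$, for $U\in\mathcal U$, are then the nonempty sets of edges in which every vertex has even degree. So $n(P,Y)$ is the number of acyclic sets of edges.

In both cases the assertion follows from K2. □

We can now put the bounds together.

**Theorem 2.** *Let $\Gamma$ be a finite set of templates.*

*(A) If*

1. *$\Gamma$ is inert, or*
2. *$\Gamma$ is checkable, and it is deterministic, of type $L_\cap$, or of type $L_\setminus$, or*
3. *$\Gamma$ is $\cap$-closed and of type $L_\cup$,*

*then $\#\mathrm{AS}(\Gamma)$ is in FP.*

*(B) Otherwise, if $\Gamma$ is deterministic, of type $L_\cap$, or of type $L_\setminus$, then $\#\mathrm{AS}(\Gamma)$ is NP-equivalent.*

*(C) Otherwise, $\#\mathrm{AS}(\Gamma)$ is #P-equivalent.*

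Proof: The upper bounds follow from Lemmas 5 and 6 and from K3. Assume that $\Gamma$ does not fall under (A). Then Lemma 3 applies, and it suffices to prove the lower bounds for $\#\mathrm{AS}_c(\Gamma)$.

In case (B), the failure of (A2) implies that $\Gamma$ is not checkable. Thus Lemma 8 applies.

In case (C), $\Gamma$ is not deterministic and is of neither type $L_\cap$ nor type $L_\setminus$. If it is not of type $L_\cup$, Lemmas 4 and 9 give #P-hardness. If it is of type $L_\cup$, the failure of (A3) implies that it is not $\cap$-closed, and Lemma 10 applies. □

For an example of (B), let $\Gamma$ consist of the fact $x$ and the template

$$(z\wedge w\to x\vee y)\wedge\neg\neg(x\wedge y\wedge z\wedge w).$$

Each has a single model, so $\Gamma$ is deterministic. The first is not inert. For the second, every set except $\{x,y\}$ is unfounded, so $\Gamma$ is not checkable.

For an example of (A3), consider the template $(y\vee\neg y)\to(x\vee\neg x)$. It corresponds to the two choice rules $\{x\}\leftarrow y$ and $\{x\}\leftarrow \mathit{not}\ y$. Every set is a model, and the unfounded sets are $\emptyset$, $\{y\}$ and $\{x,y\}$. Take one instance for each arc $(x,y)$ of a digraph with $n$ vertices. By (3), there are $2^n\prod_C(1-2^{-|C|})$ answer sets, where $C$ ranges over the strongly connected components that no arc leaves. For a cycle of length two the answer sets are $\emptyset$, $\{x\}$ and $\{y\}$, which is not an affine family.

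## 6 The Case of Weighted Atoms

Probabilistic reasoning leads to the following problem, $\#\mathrm{WAS}(\Gamma)$. Given a $\Gamma$-theory $P$ and a positive rational weight $w(a)$ for each atom, compute the sum of $\prod_{a\in M}w(a)$ over all answer sets $M$ of $P$. We call $\Gamma$ *2-affine* if every family $\mathit{Mod}(\varphi)$, $\varphi\in\Gamma$, is defined by linear equations over GF(2) with at most two variables each.

**Theorem 3.** *Let $\Gamma$ be a finite set of templates. If $\Gamma$ is inert, deterministic or 2-affine, then $\#\mathrm{WAS}(\Gamma)$ is in FP, is NP-equivalent or is #P-equivalent according to whether $\Gamma$ falls under (A), (B) or (C) of Theorem 2. Otherwise, $\#\mathrm{WAS}(\Gamma)$ is #P-equivalent.*

Proof: After we clear denominators, the sum counts the pairs formed by an answer set and a positive integer not exceeding its scaled weight. So the problem reduces to #SAT by K3. Unit weights show that the lower bounds of Theorem 2 carry over.

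If $\Gamma$ is inert or deterministic, our algorithms find the only possible answer set, and we compute its weight. (A deterministic $\Gamma$ that satisfies (A3) also satisfies (A2).) Suppose that $\Gamma$ is 2-affine. A system of equations with at most two variables each splits into components with at most two solutions each, so the total weight of its solutions can be computed in polynomial time. This replaces the final count in Lemma 5. Formula (3) remains valid when $m$ and $m_i$ denote total weights, because the weights factor over the direct product. This proves the first claim.

Now suppose that $\Gamma$ has none of the three properties. The proofs of Lemmas 3 and 4 apply to weighted theories if the gluing atom $a$ and the fresh atoms $a'$ have weight 1. Indeed, the weighted versions of $\alpha,\beta,\gamma$ are multiplicative and satisfy (1), and the theories that distinguish $\alpha$ and $\beta$ from $\gamma$ can be taken with unit weights. So either the problem is #P-hard, or we may use constants and choice formulas.

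In the latter case, let $f$ be the indicator function of a family $\mathit{Mod}(\varphi)$ that is not 2-affine, and let $u(0)=1$, $u(1)=2$. Then $f$ is not of product type and $u$ is not pure affine. We reduce $\#\mathrm{CSP}(\{f,u\})$ to our problem. Each variable gets a choice formula, each factor $f$ becomes an instance of $\varphi$, and a variable to which $u$ is applied $k$ times gets the weight $2^k$. Theorem 1 completes the proof. □

The templates $\neg x$ and $\neg\neg x$ have every property used in Theorems 2 and 3. Adding them to $\Gamma$ therefore does not change the case. Their instances select the answer sets that satisfy given literals, so both classifications also cover counting under such evidence.

## 7 The Case of Minimal and Supported Models

Let $S$ be a finite set of nonempty Boolean relations, viewed as families of sets. An *$S$-formula* is a conjunction of relations from $S$ applied to tuples of atoms.

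**Theorem 4.** *Counting the minimal models of $S$-formulas is in FP if*

1. *every $R\in S$ contains $\emptyset$, or*
2. *every $R\in S$ is closed under intersection, or*
3. *every $R\in S$ is affine, and $K\cup(M\cap N)\in R$ for all $K,M,N\in R$ with $K\subseteq M$.*

*Otherwise, the problem is #P-equivalent.*

Proof: We write each $R$ as a conjunction $\varphi$ of clauses, and read the clauses as rules without negation. Then $\mathit{Unf}(\varphi,M)=\{U\subseteq M\mid M\setminus U\in R\}$, and the answer sets are the minimal models.

The template $\varphi$ is inert exactly when $\emptyset\in R$. It is deterministic exactly when $R$ is closed under intersection, and then it is $\cup$-closed by Lemma 2(2).

If $R$ is not affine, $\varphi$ is not linear. If $R$ is affine, it is a coset of a vector space $D$ over GF(2), and $\mathit{Unf}(\varphi,M)=\{U\in D\mid U\subseteq M\}$. So $\varphi$ is linear and $\oplus$-closed. Its unfounded sets are the sets $U=M\setminus K$ with $K\subseteq M$ in $R$. The condition $L_\cap$ says that $U\cap N\in D$. Both $L_\setminus$ and $L_\cup$ say that $U\setminus N\in D$. Since $U\in D$, the three conditions are equivalent. They amount to (3), because $K\cup(M\cap N)=K\oplus(U\cap N)$.

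Thus case (B) of Theorem 2 does not occur, and case (A) consists of the conditions listed. □

Condition (3) goes beyond the tractable 2-affine case of Durand and Hermann (2008). For instance, it holds for the relation given by $x\oplus y\oplus z=0$, $x'\neq x$, $y'\neq y$ and $z'\neq z$.

Lastly, a model $M$ of a disjunctive program is *supported* if no proper subset of $M$ meets the heads of all rules whose bodies $M$ satisfies. For a program $P$, let $P^s$ result from replacing each positive body atom $b$ with $\neg\neg b$.

**Theorem 5.** *Let $\Gamma$ be a finite set of templates that are disjunctive programs, and let $\Gamma^s=\{\varphi^s\mid\varphi\in\Gamma\}$. Counting the supported models of $\Gamma$-theories is in FP, is NP-equivalent or is #P-equivalent according to whether $\Gamma^s$ falls under (A), (B) or (C) of Theorem 2.*

Proof: The theories $P$ and $P^s$ have the same models. Let $M$ be one of them. If $M$ satisfies the body of a rule of $P^s$, the reduct of that rule is equivalent to the disjunction of its head atoms in $M$. Otherwise the reduct is a tautology. So the answer sets of $P^s$ are the supported models of $P$. The translation commutes with substitution, and Theorem 2 applies. □

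## 8 Discussion

We determined the complexity of counting answer sets for every finite set of propositional templates, up to polynomial-time Turing reductions. Although the answer sets of a union of theories are not determined by the answer sets of its parts, its models and unfounded sets are. Closure properties of these two families take over the role that closure properties of relations play in Schaefer's theorem. When every variable of every template carries a choice formula, answer sets are classical models, and Theorem 2 specializes to the dichotomy of Creignou and Hermann (1996).

Templates reveal more than arities do. A class $\mathcal F(\Delta)$ of Truszczyński (2011) either consists of Horn programs with constraints, or contains all theories built from $x\vee y$ or all theories built from $\neg y\to x$. Each of these two templates falls under (C). So neither case (B) nor the tractable cases with many answer sets appear among those classes.

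Turing reductions do not distinguish #P from #·coNP, and it would be interesting to refine case (C) under more restrictive reductions. Approximate counting is another natural problem. Lemma 10 suggests that its classification will involve matroids and network reliability in addition to the problems known from classical logic. Finally, our constructions use the fact that an atom has two classical values, and we do not know whether the trichotomy extends to templates with strong negation.
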